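# Minimax model-based sampling designs and the need for randomisation

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how accurately a finite population total can be predicted from a purposive sample when the survey variable follows a linear model after transformation, and how much randomisation is needed to do better. Suppose that $Y=\gamma(V)$, where $\gamma$ is monotone and $V$ has a linear regression on $p$ known regressors, with errors of unknown distribution. The sample size $n$ is asymptotically a fixed fraction of the population size, and $p$ grows like a power of $n$. We minimise the maximum mean squared error for the population mean over all predictors and over all designs which choose among at most $J$ samples. For regressors in general position, and each transformation of Sobolev index $\beta$, the minimum is $n^{-1}+J^{-1}(p/n)^{\beta+2}$ up to a factor $n^{o(1)}$. Thus a single, well chosen sample attains the rate of simple random sampling until $p$ reaches $n^{(\beta+1)/(\beta+2)}$. Beyond this point every purposive design loses a power of $n$, whatever the predictor, even though the model is correct. The threshold is $n^{3/5}$ for a population distribution function, and $n^{1/2}$ if the transformation is unknown. The optimal rates are attained, throughout a neighbourhood of the linear model, by a design which does not depend on $\gamma$ and a corrected form of smearing.

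**Keywords** Balanced sample · Minimax · Prediction · Randomisation · Smearing · Transformation

## 1 Introduction

Each of the $N$ units of a finite population carries a known vector $\mathbf z_i$ of $p$ regressors and an unknown value $Y_i$ of a survey variable. We may observe $n$ of the units, and must then predict $T=\sum_{i=1}^NY_i$. There are two traditional ways of choosing the sample.

1. A design-based sampler draws it at random, and averages the error over the draw. Under simple random sampling the sample mean estimates $T/N$ with mean squared error of order $1/n$. This requires no model, and the value of $p$ is irrelevant.
2. A model-based sampler holds the sample fixed, and averages the error over a model for $Y$. If a linear model is correct then nothing is gained by randomising, and the optimal sample is purposive (Royall 1970).

The usual objection to the second approach is that the model may be wrong (Hansen et al. 1983). Welsh and Wiens (2013) answer it by choosing a purposive sample which performs well over a neighbourhood of the model; see also Zhai and Wiens (2015). Their model is linear only after a transformation, and they return to the original scale by the smearing method of Duan (1983), which needs no parametric form for the errors. For this one predictor they minimise a surrogate for the mean squared error, and the transformation does not appear in the surrogate. This leaves open whether any purposive sample, with any predictor, can match random sampling in such a model, and whether the transformation matters.

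We answer both questions. Call a design a *$J$-design* if it gives positive probability to at most $J$ samples, so that the purposive designs are the 1-designs. We show that the minimax mean squared error for $T/N$, over all $J$-designs and all predictors, is of order

$$
\frac1n+\frac{n^{o(1)}}{J}\left(\frac pn\right)^{\beta+2}.\tag{1}
$$

Here $\beta$ measures the smoothness of the transformation, and is to be replaced by zero if the transformation is unknown. The lower bound applies to each individual transformation, and to almost every population of normally distributed regressors. It uses no misspecification. Once there are enough regressors, therefore, randomisation is necessary under the working model itself, and (1) says how much.

Earlier minimax arguments for randomisation allow the responses to range over a large set, such as an ellipsoid or a rectangle in $R^N$ (Cheng and Li 1983; Kallus 2021; Aronow and Lopatto 2026). The example of Robins and Ritov (1997), in which inference that ignores the design fails, likewise has an essentially unrestricted regression function. In our problem the regression is linear, and every $\mathbf z_i^T\boldsymbol\theta$ can be estimated consistently.

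The theory of smearing in surveys (Chambers and Dunstan 1986; Ma and Welsh 2010) keeps the dimension fixed. When $p$ exceeds $n^{1/2}$ the empirical distribution of the residuals has a non-negligible bias (Portnoy 1986; Mammen 1996), which smearing inherits. The closest results beyond this range concern smooth functionals of a $p$-dimensional parameter, estimated from independent and identically distributed data. Koltchinskii and Li (2023) obtain the rate $n^{-1}+(p/n)^s$ for functionals of Hölder smoothness $s$, and show that it is sharp for the worst such functional; see also Chang and Kuchibhotla (2026). We borrow their bias correction. Those results involve no choice of sample, and they give neither the exponent in (1) nor a lower bound for a specified transformation.

The model and the loss are set out in Sect. 2, and the main theorems in Sect. 3. The design and predictor which attain (1) are constructed in Sect. 4. In Sect. 5 we evaluate the thresholds for some standard transformations and make a comparison with ordinary smearing. Derivations are collected in the Appendix.

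## 2 The transformation model and its neighbourhood

We assume that

$$
Y_i=\gamma(V_i),\qquad V_i=\mu_i+f_i+\varepsilon_i,\qquad \mu_i=\mathbf z_i^T\boldsymbol\theta,\tag{2}
$$

where $\gamma$ is monotone, the $\varepsilon_i$ are independent with a common density, and $\mathbf f=(f_1,\ldots,f_N)^T$ is a departure from linearity. For fixed constants $A\ge10$ and $\tau\ge0$, the unknown $\boldsymbol\theta$, $\mathbf f$ and error density range over

$$
\Theta=\{\boldsymbol\theta:\max\nolimits_i|\mathbf z_i^T\boldsymbol\theta|\le A\},\tag{3a}
$$

$$
\mathcal F=\{\mathbf f:\mathbf f^T\mathbf f\le\tau^2\},\tag{3b}
$$

$$
\mathcal E=\{\text{densities with mean zero, bounded by }A\exp(-x^2/A)\}.\tag{3c}
$$

When $\mathbf f=\mathbf 0$ this is the working model of Welsh and Wiens (2013) with a constant variance function, and (3b) is their bound on the departure from it. Our lower bounds use only $\mathbf f=\mathbf 0$, and our upper bounds hold throughout $\mathcal F$.

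Welsh and Wiens also let the error variances change arbitrarily within a fixed factor. We exclude this because it makes every purposive design inconsistent. For $\gamma=\exp$, say, halving the variances of the unsampled errors moves $T/N$ by a constant and leaves the data unchanged.

A design is a probability distribution on the samples $s$ of size $n$, the draw being independent of the errors. When $\gamma$ is known, a predictor $\hat T$ is any function of $s$ and $(V_j)_{j\in s}$. For strictly monotone $\gamma$ this is the same as observing the $Y_j$. If instead $\gamma(v)=1\{v\le v_0\}$, then $T/N$ is the population distribution function of $V$ at $v_0$, as in Chambers and Dunstan (1986).

The loss is

$$
\mathcal L_N=N^{-2}\,\mathrm E(\hat T-T)^2,\tag{4}
$$

with the expectation taken over both the errors and the design. We write $\mathcal R_N(J,\gamma)$ for the infimum, over $J$-designs and predictors, of the supremum of (4) over (3a)–(3c).

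When $\gamma$ is unknown the predictor may use only $s$ and $(Y_j)_{j\in s}$. We then also maximise over all nondecreasing $\gamma$ with $|\gamma(v)|\le Ae^{A|v|}$, and denote the minimax loss by $\mathcal R_N^*(J)$. In both cases simple random sampling with the sample mean has maximum loss $O(1/n)$.

## 3 The minimax loss

Let $\mathbf Z$ be the $N\times p$ matrix with rows $\mathbf z_i^T$, assumed to have rank $p$. Only its column space matters, so we normalise it to satisfy $\mathbf Z^T\mathbf Z=N\mathbf I_p$. Put

$$
\mathbf P=(P_{ij})=N^{-1}\mathbf Z\mathbf Z^T,\qquad h^2=\max\nolimits_iP_{ii}.
$$

Matrices are ordered by positive semidefiniteness. The Fourier transform of $g$ is $\tilde g(\xi)=\int e^{-\mathrm i\xi x}g(x)\,dx$, and $\phi$ is the standard normal density. We use the following conditions as $n\to\infty$.

(C1) The ratio $n/N$ has a limit in $(0,1)$.

(C2) For some $\alpha\in[0,1)$, $p=n^{\alpha+o(1)}$ and $h^2=n^{\alpha-1+o(1)}$.

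(C3) The function $\gamma$ is fixed, monotone and not constant. It can be written as $\gamma_{\rm sm}+\gamma_{\rm c}$, where $\gamma_{\rm c}$ has compact support and $\gamma_{\rm sm}$ is infinitely differentiable with $|\gamma_{\rm sm}^{(r)}(v)|\le C_re^{C_r|v|}$ for each $r\ge0$. The *Sobolev index*

$$
\beta=-\lim_{\omega\to\infty}\frac{1}{2\log\omega}\,\log\int_{|\xi|>\omega}|\tilde\gamma_{\rm c}(\xi)|^2\,d\xi\tag{5}
$$

exists, the value $\infty$ being allowed.

(C4) We have $\alpha>0$, and there are integers $k=n^{\alpha+o(1)}$ and numbers $t^2=n^{\alpha-1+o(1)}$ such that every principal submatrix of $\mathbf P$ of order $3k$ is at least $t^2\mathbf I$, and $|P_{ij}|\le t^2/\log^2n$ for $i\ne j$.

*Remark* The average of the $P_{ii}$ is $p/N$, so (C2) says that no unit has outlying leverage. In (C3) the index does not depend on the decomposition. Also $\gamma_{\rm c}$ has bounded variation, so that $\tilde\gamma_{\rm c}(\xi)=O(1/|\xi|)$ and $\beta\ge1/2$. Condition (C4) is a quantitative form of general position, and is used only for the lower bounds.

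The conditions on the regressors are satisfied by typical populations.

**Lemma 1** *Assume* (C1), *and let $p=n^{\alpha+o(1)}$ with $0<\alpha<1$. Suppose that, before normalisation, the regressors are an intercept and independent draws from a fixed sub-Gaussian law with mean zero and variance one. Then, with probability tending to one, $h^2\le3p/N$ and the inequalities in* (C4) *hold with $t^2=p/(4N)$ and $k$ of order $p/\log N$.*

From now on we fix $\delta\in(0,1/2)$. The letters $c$ and $C$ denote positive constants which may depend on $\delta$, $A$, $\tau$, the limits in (C1) and (C2) and, when it is known, $\gamma$. They do not depend on $n$, $J$ or the sample. A quantity is *negligible* if it is $O(n^{-r})$ for every $r$, uniformly in the sample.

The key to the lower bound is that every sample fails to detect some change in the error law which matters for the unsampled units.

**Lemma 2** *Assume* (C1)–(C4) *with $\beta<\infty$, and let $\mathbf f=\mathbf 0$. For large $n$ and every sample $s$, there are a prior distribution $\Pi$ on $\Theta$ and a density $\phi^*\in\mathcal E$ with the following properties. If $\boldsymbol\theta$ is drawn from $\Pi$, then changing the error density from $\phi$ to $\phi^*$*

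(i) *changes the distribution of $(V_j)_{j\in s}$ by a negligible amount in total variation;*

(ii) *changes the expectation of $N^{-1}\sum_{i\notin s}Y_i$ by at least $n^{-\delta/2}(p/n)^{1+\beta/2}$.*

The comparison of two mixtures is a standard device (see Lepski et al. 1999), and the work lies in their construction. The density $\phi^*$ is $\phi$ with a ripple whose amplitude and wavelength are both about $h$. To see the ripple one would have to locate the $\mu_j$ to within a wavelength, and the data are just too weak for this. Meanwhile the $p$ coordinates of $\boldsymbol\theta$ give the prior enough freedom to align the unsampled $\mu_i$ with the ripple, with a correlation of about $h$. The component of $\gamma$ at this wavelength has size about $h^\beta$, and the product of the three factors is $h^{\beta+2}$.

Our main result is that this obstruction determines the minimax rate.

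**Theorem 1** *Under* (C1)–(C4), *for large $n$ and every $J\ge1$,*

$$
c\left\{\frac1n+\frac{n^{-\delta}}J\left(\frac pn\right)^{\beta+2}\right\}\le\mathcal R_N(J,\gamma)\le C\left\{\frac1n+\frac{n^{\delta}}J\left(\frac pn\right)^{\beta+2}\right\},\tag{6}
$$

*where the terms in $p/n$ are zero if $\beta=\infty$. The upper bound does not require* (C4), *and is attained by a design which does not depend on $\gamma$.*

*Remark* Since $\delta$ is arbitrary, there is a threshold at

$$
\alpha^*=\frac{\beta+1}{\beta+2}.
$$

If $\alpha<\alpha^*$, a purposive design has maximum loss $O(1/n)$. If $\alpha>\alpha^*$, the best purposive design is worse than simple random sampling by the factor $n^{(\beta+2)(\alpha-\alpha^*)+o(1)}$. The same expression gives the number of samples among which one must randomise in order to recover the rate $1/n$.

The case $J=1$ also applies to a sample which was drawn at random and is then conditioned upon. Above the threshold, no realised sample has a uniform model-based guarantee of order $1/n$.

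Ignorance of the transformation lowers the threshold to $1/2$.

**Theorem 2** *Under* (C1), (C2) *and* (C4), *the bounds* (6) *hold for $\mathcal R_N^*(J)$ with $\beta=0$. The upper bound does not require* (C4), *holds with $\log^2n$ in place of $n^\delta$, and is attained by the design of Theorem* 1. *The lower bound holds even if $\gamma$ is known to be one of two particular strictly increasing, infinitely differentiable functions.*

## 4 Attaining the minimax rate

Write $\mathrm{ave}_s$ for an average over the units in $s$, and $\mathrm{ave}$ for an average over the population. Fix an integer $K>3/\{\delta(1-\alpha)\}$, and put

$$
m=\lfloor n/(K+3)\rfloor,\qquad b=h^{1-\delta/3},\qquad D=p\log n+n^{1/2},\qquad J'=\min(J,\lfloor D\rfloor).
$$

Consider the vectors $(g(\mu_1),\ldots,g(\mu_N))$, where $\boldsymbol\theta\in\Theta$ and $g:[-A,A]\to[-1,1]$ has Lipschitz constant at most one. The vectors $\mathbf Z\boldsymbol\theta$ form a ball of radius $A$ in a $p$-dimensional space with the maximum norm, and can be covered by $(1+4An^{1/2})^p$ balls of radius $n^{-1/2}/2$. The functions $g$ can be covered by $\exp(Cn^{1/2})$ uniform balls of the same radius. Hence there is a set $\mathcal N\subset R^N$, with $\log|\mathcal N|\le CD$, which approximates each of these vectors to within $n^{-1/2}$ in the maximum norm.

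Our design is assembled from subsamples which are balanced on the second moments of the regressors and on $\mathcal N$.

**Lemma 3** *Under* (C1) *and* (C2), *for large $n$, there are disjoint sets $s_0,\ldots,s_{K+1}$ and further sets $s_1',\ldots,s'_{J'}$, each of $m$ units, such that for every difference $\mathbf u$ of two members of $\mathcal N$,*

$$
\tfrac12\mathbf I\le\mathrm{ave}_{s_l}\,\mathbf z\mathbf z^T\le2\mathbf I,\qquad l=0,\ldots,K+1,\tag{7a}
$$

$$
\mathrm{ave}\,u^2\le2\,\mathrm{ave}_{s_0}u^2+C\|\mathbf u\|_\infty^2D/n,\tag{7b}
$$

$$
\sum_{l=1}^{J'}(\mathrm{ave}_{s_l'}u-\mathrm{ave}\,u)^2\le C\left\{\frac Dn\,\mathrm{ave}\,u^2+\frac{D^2}{n^2}\|\mathbf u\|_\infty^2\right\}.\tag{7c}
$$

The design and predictor are as follows.

1. Draw $s'$ from $s_1',\ldots,s'_{J'}$ with equal probabilities. The sample is $s_0\cup\cdots\cup s_{K+1}\cup s'$, made up to size $n$ in any fixed way.

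2. Let $\kappa$ be an even Schwartz function with $0\le\tilde\kappa\le1$ and $\tilde\kappa=1$ on $[-1,1]$, and put $\kappa_b(x)=\kappa(x/b)/b$. Split $\gamma$ into a smooth part and a rough part,
$$
\gamma_0=\gamma_{\rm sm}+\gamma_{\rm c}*\kappa_b,\qquad\gamma_1=\gamma-\gamma_0 .
$$

3. For $l=0,\ldots,K$, let $\hat{\boldsymbol\theta}_l$ be the least squares estimate computed from $s_l$. With $\mathbf d_{ij}=\mathbf z_i-\mathbf z_j$, predict the population mean of the smooth part by
$$
\hat S_0=\frac1{Nm}\sum_{i=1}^N\sum_{j\in s_{K+1}}\sum_{r=0}^K\frac1{r!}\,\gamma_0^{(r)}\big(V_j+\mathbf d_{ij}^T\hat{\boldsymbol\theta}_0\big)\prod_{l=1}^r\mathbf d_{ij}^T(\hat{\boldsymbol\theta}_l-\hat{\boldsymbol\theta}_0).\tag{8}
$$

4. Fit the rough part $U_i=\gamma_1(V_i)$ by a tournament on $s_0$. The candidates are the $\mathbf u\in\mathcal N$ with $\|\mathbf u\|_\infty\le2\sigma$, where $\sigma$ is as in Lemma 5 below.

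   (a) With $\psi(x)=\mathrm{sign}(x)\log(1+|x|+x^2/2)$, say that $\mathbf v$ *beats* $\mathbf u$ if
$$
\sum_{j\in s_0}\psi\left\{\frac{v_j-u_j}{36\sigma^2}\left(U_j-\frac{u_j+v_j}2\right)\right\}\ge0.\tag{9}
$$

   (b) Let $R(\mathbf u)$ be the largest value of $\sum_{j\in s_0}(v_j-u_j)^2$ among the candidates $\mathbf v$ which beat $\mathbf u$. Let $\hat{\mathbf u}$ minimise $R$.

5. Put $\hat S_1=\mathrm{ave}\,\hat u+\mathrm{ave}_{s'}(U-\hat u)$ and $\hat T=N(\hat S_0+\hat S_1)$.

If $\gamma$ is unknown we take $\gamma_0=0$ and $U_i=Y_i$, and omit Steps 2 and 3.

The term $r=0$ in (8) is a split-sample form of Duan's smearing estimate. The remaining terms are the Taylor correction of Koltchinskii and Li (2023), applied here to the fitted values and the residuals together. A frequency cut-off before bias correction is used by Zhou and Li (2019). Step 4 is an estimator of the type studied by Birgé (2006), with the influence function of Catoni (2012); see also Audibert and Catoni (2011). Step 5 is a difference estimator, as in Rao et al. (1990).

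The next two lemmas assume (C1) and (C2), and hold uniformly over (3a)–(3c). The first shows that the smooth part needs no randomisation.

**Lemma 4** *Under* (C3), $\mathrm E\{\hat S_0-\mathrm{ave}\,\gamma_0(V)\}^2\le C/n$.

The second exploits the fact that the noise in the rough part is as small as the rough part itself. Fitting it gains one factor of $p/n$ in the mean squared error, and the balance of the sample gains another.

**Lemma 5** *Let $n^{-1/2}\le\sigma\le1$. Suppose that for every error density in $\mathcal E$, on the interval $|x|\le A+\tau$, the function $g(x)=\mathrm E\gamma_1(x+\varepsilon)$ has Lipschitz constant at most one and $\mathrm E\gamma_1^2(x+\varepsilon)\le\sigma^2$. Then*

$$
\mathrm E(\hat S_1-\mathrm{ave}\,U)^2\le C\left\{\frac1n+\frac{\sigma^2}J\left(\frac{p\log n}n\right)^2\right\}.
$$

## 5 Some standard transformations

Suppose that $\gamma$ is smooth up to a single point from either side, and that the first of its derivatives to jump there is the $r$th. Integration by parts gives $|\tilde\gamma_{\rm c}(\xi)|\sim c|\xi|^{-r-1}$, so that $\beta=r+1/2$. This yields Table 1. For the modulus transformation of John and Draper (1980) the power parameter may be any nonnegative number other than one. For the transformation of Yeo and Johnson (2000) it may be any number in $[0,2]$ other than one.

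**Table 1** Numbers of regressors beyond which randomisation is necessary

| Transformation or target | $\beta$ | Threshold for $p$ |
|---|---|---|
| Unknown monotone transformation | – | $n^{1/2}$ |
| Distribution function | $1/2$ | $n^{3/5}$ |
| Two linear pieces, joined continuously | $3/2$ | $n^{5/7}$ |
| Signed square root; modulus | $5/2$ | $n^{7/9}$ |
| Yeo–Johnson | $7/2$ | $n^{9/11}$ |
| Logarithm | $\infty$ | none with $\alpha<1$ |

For the logarithmic transformation we may take $\gamma_0=\gamma=\exp$ and omit Steps 4 and 5. The explicit predictor $N\hat S_0$, computed from one fixed sample, then has loss $O(1/n)$ for every $\alpha<1$.

Ordinary smearing does not achieve this. Suppose that $\alpha>0$, that the model has an intercept, and that $s$ is any sample with $\mathrm{ave}_s\mathbf z\mathbf z^T\ge c\mathbf I$. Take $\boldsymbol\theta=\mathbf 0$ and $\mathbf f=\mathbf 0$, and put $H_{ij}=\mathbf z_i^T(\sum_{l\in s}\mathbf z_l\mathbf z_l^T)^{-1}\mathbf z_j=O(h^2)$. The smearing prediction for $i\notin s$ is

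$$
\hat Y_i=\frac1n\sum_{j\in s}\exp\Big\{\varepsilon_j+\sum_{l\in s}(H_{il}-H_{jl})\varepsilon_l\Big\}.
$$

Let the errors be either $N(0,1/3)$ or uniform on $[-1,1]$. In both cases their cumulant generating function is $\Lambda(x)=x^2/6+O(x^4)$. Since $\sum_{j\in s}H_{ij}=1$ and $\sum_{j\in s}H_{jj}=p$, expansion gives

$$
\frac{\mathrm E\hat Y_i}{\mathrm EY_i}-1=\frac16\left(H_{ii}+\frac{p-2}n\right)-\Lambda'(1)\frac{p-1}n+O(h^4).
$$

The two values of $\Lambda'(1)$ are $1/3$ and $\coth1-1$, which differ. So under one of the two laws the bias for $T/N$ is at least $cp/n$ in magnitude. The maximum loss of ordinary smearing is therefore at least $c(p/n)^2$, which is the order obtainable, up to logarithms, without knowing the transformation at all.

These results concern rates. They do not give the constants or settle the boundary case $\alpha=\alpha^*$, and they assume a nonvanishing sampling fraction. Step 4 is a finite but exponentially large search, and we do not know whether it can be replaced by a fast algorithm.

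## Appendix: Derivations

*Proof of Lemma 1* Let $\mathbf X$ be the matrix before normalisation, with rows $\mathbf x_i^T$. Each of the following holds with probability tending to one.

- The rows are independent, isotropic and sub-Gaussian, so $\|N^{-1}\mathbf X^T\mathbf X-\mathbf I\|\le C(p/N)^{1/2}$ (Vershynin 2012, Theorem 5.39).
- For $k=\lfloor cp/\log N\rfloor$, every principal submatrix of $\mathbf X\mathbf X^T$ of order $3k$ is at least $\frac12(p-1)\mathbf I$. This is the restricted isometry property of the random part of $\mathbf X^T$ (Vershynin 2012, Theorem 5.65); the intercept adds a positive semidefinite matrix.
- By Bernstein's inequality and a union bound, $\|\mathbf x_i\|^2\le2p$ for all $i$, and $|\mathbf x_i^T\mathbf x_j|\le C(p\log N)^{1/2}$ for all $i\ne j$.

Since $\mathbf P=\mathbf X(\mathbf X^T\mathbf X)^{-1}\mathbf X^T$, the first statement gives $\frac23\mathbf X\mathbf X^T\le N\mathbf P\le\frac32\mathbf X\mathbf X^T$ for large $n$. The bounds on $h^2$ and on the principal submatrices follow. The first and third statements give $N|P_{ij}|\le C(p\log N)^{1/2}+Cp(p/N)^{1/2}$ for $i\neq j$, and this is $o(p/\log^2n)$. □

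*Proof of Lemma 2* Put $N'=N-n$. By (C2) and (C4), $t^2\le P_{ii}\le h^2\le1$, $t=h^{1+o(1)}$ and $k/n=h^{2+o(1)}$.

*The error density.* Let $\omega_0=t^{-1}\log n$. Since $0<\beta<\infty$ and $|\tilde\gamma_{\rm c}|$ is even, (5) shows that the integral of $|\tilde\gamma_{\rm c}|^2$ over $[\omega_0,\omega_0^{1+\delta}]$ is $h^{2\beta+o(1)}$. This range is covered by $h^{-\delta+o(1)}$ intervals of length $1/h$, and so it contains a point $\omega$ with

$$
\int_\omega^{\omega+1/h}|\tilde\gamma_{\rm c}(\xi)|^2\,d\xi\ge h^{2\beta+\delta+o(1)}.
$$

As $t\omega\ge\log n$, the quantity $\exp(-ct^2\omega^2)$ is negligible for each $c>0$.

Let $\phi_i$ be the $N(0,P_{ii})$ density, and define

$$
\chi(x)=\cos(\omega x)\,\frac1{N'}\sum_{i\notin s}\phi_i(x),\qquad\Gamma=\gamma_{\rm c}*\chi .
$$

The transform $\tilde\chi(\xi)$ is the average over $i\notin s$ of $\frac12\{e^{-P_{ii}(\xi-\omega)^2/2}+e^{-P_{ii}(\xi+\omega)^2/2}\}$. It is at least $\frac12e^{-1/2}$ on $[\omega,\omega+1/h]$, so by Parseval's identity

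$$
\|\Gamma\|_2^2\ge h^{2\beta+\delta+o(1)}.\tag{10}
$$

Put $w_0=\Gamma/\|\Gamma\|_2$. Because $\tilde\gamma_{\rm c}$ is bounded, (10) gives

$$
|\tilde w_0(\xi)|\le n^C\exp\{-t^2(|\xi|-\omega)^2/2\}.\tag{11}
$$

Applying the Cauchy–Schwarz inequality on $|\xi|\le2\omega$ and (11) elsewhere, we find that $\|w_0\|_\infty\le\|\tilde w_0\|_1\le C\omega^{1/2}$. Also $(|\xi|-\omega)^2/2+\xi^2/4\ge(\omega^2+\xi^2)/12$, so by (11) the integral $\int|\tilde w_0(\xi)|e^{-t^2\xi^2/4}d\xi$ is negligible. Since $t\le1$, Parseval's identity now shows that

$$
c_0=\int w_0\phi\qquad\text{and}\qquad c_1=e^{1/2}\int xw_0(x)\phi(x)\,dx
$$

are negligible.

Let $w(x)=w_0(x)-c_0-c_1\sin x$. Then $\int w\phi=\int xw\phi=0$, and $\int w^2\phi\le1$ for large $n$. Moreover $w(x)=\int e^{\mathrm i\xi x}\nu(d\xi)$ for a finite complex measure $\nu$ such that

$$
I_n=\int e^{-t^2\xi^2/4}\,|\nu|(d\xi)\quad\text{is negligible.}\tag{12}
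$$

Define

$$
\phi^*=(1+aw)\phi,\qquad a=\{k/(6n)\}^{1/2}.
$$

Since $a\|w\|_\infty\le h^{(1-\delta)/2+o(1)}\to0$, we have $\phi^*\in\mathcal E$ for large $n$.

*The prior.* Let $\Pi_0$ be the $N(\mathbf 0,N^{-1}\mathbf I_p)$ distribution, with expectation $\mathrm E_0$. Under it $(\mu_1,\ldots,\mu_N)$ has covariance matrix $\mathbf P$. For $i\notin s$ put $\zeta_i=e^{\mathrm i\omega\mu_i}$. Let $E_r$ be the $r$th elementary symmetric polynomial in these $N'$ variables, divided by $\binom{N'}r^{1/2}$, and define

$$
q^\pm=\tfrac12|E_k\pm E_{k-1}|^2=\sum_{\boldsymbol\ell}q^\pm_{\boldsymbol\ell}\prod_{i\notin s}\zeta_i^{\ell_i}.
$$

Here $\boldsymbol\ell\in\{-1,0,1\}^{N'}$, and its number $|\boldsymbol\ell|$ of nonzero entries is at most $2k$.

As a function on the torus, $q^\pm$ is nonnegative with mean $q_{\mathbf 0}^\pm=1$. Hence $|q^\pm_{\boldsymbol\ell}|\le1$ for all $\boldsymbol\ell$. The coefficient of each $\zeta_i$, and of each $\zeta_i^{-1}$, is $\pm\rho$, where

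$$
\rho=\frac12\binom{N'-1}{k-1}\left\{\binom{N'}k\binom{N'}{k-1}\right\}^{-1/2}=\frac{\{k(N'-k+1)\}^{1/2}}{2N'}\ge c(k/n)^{1/2}.
$$

We claim that, uniformly over all units $i$ and all measurable $F$ with $|F|\le1$,

$$
\mathrm E_0\{q^\pm F(\mu_i)\}=\int F(x)\big\{1\pm2\rho\,1_{\{i\notin s\}}\cos\omega x\big\}\phi_i(x)\,dx+\text{negligible}.\tag{13}
$$

The displayed integral comes from those $\boldsymbol\ell$ which vanish away from $i$. Suppose that $\boldsymbol\ell$ has $r\ge1$ nonzero entries away from $i$. Given $\mu_i$, the corresponding $r$ coordinates are normal. Their covariance matrix is a Schur complement in a principal submatrix of $\mathbf P$ of order at most $2k+1$, and so is at least $t^2\mathbf I$ by (C4). The contribution of $\boldsymbol\ell$ is therefore at most $\exp(-rt^2\omega^2/2)$ in modulus. These bounds sum to at most $3\{(1+2e^{-t^2\omega^2/2})^N-1\}$, which proves (13).

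By (13), $\mathrm E_0q^\pm-1$ is negligible. So is $\mathrm E_0(q^\pm1_{\{\boldsymbol\theta\notin\Theta\}})$, since each $\phi_i$ gives negligible mass to $|x|>A$. Let $\Pi^\pm$ be the restriction of $q^\pm d\Pi_0$ to $\Theta$, normalised to have mass one. It differs negligibly from $q^\pm d\Pi_0$ in total variation. We show that both priors satisfy (i), and that at least one satisfies (ii).

*Proof of* (i). We may replace $\Pi^\pm$ by $q^\pm d\Pi_0$. The difference between the two marginal densities of the data, at $\mathbf v=(v_j)_{j\in s}$, is then

$$
\sum_{\emptyset\ne B\subset s}a^{|B|}\,\mathrm E_0\Big\{q^\pm\prod_{j\in s}\phi(v_j-\mu_j)\prod_{j\in B}w(v_j-\mu_j)\Big\}.\tag{14}
$$

Consider first the terms with $|B|>k$. For fixed $\boldsymbol\theta$ and normal errors, the variables $w(V_j-\mu_j)$ are independent, with mean zero and variance at most one. Their products over distinct sets $B$ are thus orthogonal. By the Cauchy–Schwarz inequality, this part of (14) has $L^1$ norm at most $\mathrm E_0q^\pm$ times the square root of

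$$
\sum_{r>k}\binom nra^{2r}\le\sum_{r>k}(ena^2/r)^r\le2^{-k}.
$$

This is negligible because $\alpha>0$.

For the terms with $1\le|B|\le k$, write

$$
\prod_{j\in s}\phi(v_j-\mu_j)\,\Pi_0(d\boldsymbol\theta)=p_0(\mathbf v)\,\Pi_{\mathbf v}(d\boldsymbol\theta),
$$

where $p_0$ is a probability density and $\Pi_{\mathbf v}$ is the normal posterior distribution, with expectation $\mathrm E_{\mathbf v}$. Its precision matrix is $N\mathbf I+\sum_{j\in s}\mathbf z_j\mathbf z_j^T\le2N\mathbf I$, so under it the covariance matrix of the $\mu_i$ is at least $\mathbf P/2$.

The set $B$ and the support of $\boldsymbol\ell$ are disjoint, and together contain at most $3k$ units. By (C4), for any real $\xi_j$,

$$
\Big|\mathrm E_{\mathbf v}\exp\Big\{\mathrm i\Big(\omega\sum_{i\notin s}\ell_i\mu_i-\sum_{j\in B}\xi_j\mu_j\Big)\Big\}\Big|\le\exp\Big\{-\frac{t^2}4\Big(\omega^2|\boldsymbol\ell|+\sum_{j\in B}\xi_j^2\Big)\Big\}.
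$$

Integrating each $\xi_j$ against $|\nu|$ and summing over $\boldsymbol\ell$, we obtain

$$
\Big|\mathrm E_{\mathbf v}\Big\{q^\pm\prod_{j\in B}w(v_j-\mu_j)\Big\}\Big|\le\big(1+2e^{-t^2\omega^2/4}\big)^NI_n^{|B|}\le2I_n^{|B|}
$$

for every $\mathbf v$. This part of (14) therefore has $L^1$ norm at most $2\{(1+I_n)^n-1\}$, which is negligible by (12).

*Proof of* (ii). Put $g(x)=\int\gamma(x+y)w(y)\phi(y)\,dy$. By the Cauchy–Schwarz inequality, $|g(x)|\le Ce^{C|x|}$. Under $\Pi^\pm$ the change of expectation in (ii) is

$$
\Delta^\pm=\frac aN\sum_{i\notin s}\int g(\mu_i)\,d\Pi^\pm .
$$

Apply (13) to the bounded function $g1_{[-A,A]}$, and then restore the negligible contribution of $|x|>A$ to the integrals. As $\chi$ is even, we have, up to negligible terms,

$$
\Delta^+-\Delta^-=\frac{4a\rho N'}N\int g\chi=\frac{4a\rho N'}N\int(\Gamma+\gamma_{\rm sm}*\chi)\,w\phi.\tag{15}
$$

Each moment of $\chi$ is, up to a factor of modulus one, a derivative of $\tilde\chi$ at zero, and is negligible. Taylor's theorem and (C3) thus give $|\gamma_{\rm sm}*\chi(x)|\le C_rh^re^{C_r|x|}$ for every $r$. The contribution of $\gamma_{\rm sm}$ to (15) is therefore negligible.

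If $\gamma_{\rm c}$ is supported in $[-L,L]$, then $|\Gamma(x)|\le C\exp\{-(|x|-L)^2/(2h^2)\}$ for $|x|>L$. So only a negligible part of $\int\Gamma^2$ comes from $|x|>L+1$, and

$$
\int\Gamma w\phi\ge\phi(L+1)\|\Gamma\|_2-\text{negligible}.
$$

By (10) and (15), one of $|\Delta^+|$ and $|\Delta^-|$ is at least $h^{\beta+2+\delta/2+o(1)}$. This exceeds $n^{-\delta/2}(p/n)^{1+\beta/2}$ for large $n$. □

*Proof of Lemma 3* Choose $s_0,\ldots,s_{K+1}$ as disjoint random sets, and $s_1',\ldots,s'_{J'}$ as independent simple random samples. We show that (7a)–(7c) hold with probability tending to one.

We use the matrix Chernoff inequality in the following form (Tropp 2011, Theorem 2.2). Let $m$ matrices be drawn without replacement from a finite family of positive semidefinite $p\times p$ matrices which have average $\mathbf I$ and norms at most $L$. Then their average lies between $\mathbf I/2$ and $2\mathbf I$, except with probability at most $2p\exp\{-m/(8L)\}$. For the matrices $\mathbf z_i\mathbf z_i^T$ we have $L=Nh^2$, and (7a) follows.

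Bernstein's inequality remains valid without replacement (Hoeffding 1963, Theorem 4). For a simple random sample $s$ of size $m$ and any $\mathbf v\in R^N$, it gives

$$
|\mathrm{ave}_sv-\mathrm{ave}\,v|\le(2x\,\mathrm{ave}\,v^2/m)^{1/2}+2x\|\mathbf v\|_\infty/m\tag{16}
$$

except with probability at most $2e^{-x}$. Take $v_i=u_i^2$ and $x=C'D$ with $C'$ large, and use $\mathrm{ave}\,u^4\le\|\mathbf u\|_\infty^2\mathrm{ave}\,u^2$. A union bound over the $|\mathcal N|^2$ differences gives (7b).

For (7c), fix $\mathbf u$ and let $X_l$ be the least $x\ge0$ for which (16) holds with $\mathbf v=\mathbf u$ and $s=s_l'$. The $X_l$ are independent, with $\mathrm Ee^{X_l/2}\le3$. As $J'\le D$,

$$
\Pr\Big(\sum\nolimits_lX_l>C'D\Big)\le3^De^{-C'D/2}.
$$

For large $C'$, a union bound shows that $\sum X_l\le C'D$, and hence $\sum X_l^2\le(C'D)^2$, for all $\mathbf u$ simultaneously. Squaring (16) and summing over $l$ gives (7c). □

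*Proof of Lemma 4* Let $G(x)=\mathrm E\gamma_0(x+\varepsilon)$. For $r\le K+1$ we have

$$
|\gamma_0^{(r)}(x)|\le Cb^{-r}e^{C|x|}\quad(r\ge0),\qquad|G^{(r)}(x)|\le Cb^{1-r}e^{C|x|}\quad(r\ge1).\tag{17}
$$

The first bound holds because $\gamma_{\rm c}$ is bounded. For the second, the error density is at most $A$, and $\|(\gamma_{\rm c}*\kappa_b)^{(r)}\|_1$ is at most $\|\kappa_b^{(r-1)}\|_1$ times the total variation of $\gamma_{\rm c}$.

The vectors $\mathbf e_l=\hat{\boldsymbol\theta}_l-\boldsymbol\theta$ are independent of one another and of the errors in $s_{K+1}$. For fixed $\mathbf x\in R^p$, the variable $\mathbf x^T\mathbf e_l$ is a linear form in the $f_j+\varepsilon_j$. By (7a), its coefficients have sum of squares at most $2\|\mathbf x\|^2/m$. By (3b) and (3c), it is therefore sub-Gaussian with scale $C\|\mathbf x\|n^{-1/2}$. Since $\|\mathbf d_{ij}\|\le2hN^{1/2}$, it follows that for each fixed $r$,

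$$
\mathrm E(\mathbf x^T\mathbf e_l)^2\le C\|\mathbf x\|^2/n,\qquad\mathrm E|\mathbf d_{ij}^T\mathbf e_l|^r\le C_rh^r,\qquad\mathrm Ee^{r|\mathbf d_{ij}^T\mathbf e_l|}\le C_r.\tag{18}
$$

The argument of $\gamma_0^{(r)}$ in (8) is $\mu_i+f_j+\varepsilon_j+\mathbf d_{ij}^T\mathbf e_0$. Given $\mathbf e_0,\ldots,\mathbf e_K$, the statistic $\hat S_0$ is thus an average of $m$ independent terms, indexed by $j$. By (17), (18), Hölder's inequality and $h\le b$, each has a bounded unconditional second moment. Hence $\hat S_0$ differs by at most $C/n$, in mean square, from its conditional expectation

$$
Q(\mathbf e_1,\ldots,\mathbf e_K)=\mathrm{ave}_{ij}\sum_{r=0}^K\frac1{r!}G^{(r)}(\mu_i+f_j+\mathbf d_{ij}^T\mathbf e_0)\prod_{l=1}^r\mathbf d_{ij}^T(\mathbf e_l-\mathbf e_0).
$$

Here $\mathrm{ave}_{ij}$ is the average over $1\le i\le N$ and $j\in s_{K+1}$.

Now replace $\mathbf e_1,\ldots,\mathbf e_K$ by zero, one at a time. Since $Q$ is affine in each of them, the $l$th replacement changes it by $(\mathrm{ave}_{ij}c_{ij}\mathbf d_{ij})^T\mathbf e_l$, where the coefficients $c_{ij}$ are jointly independent of $\mathbf e_l$. By (17) and (18),

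$$
(\mathrm Ec_{ij}^2)^{1/2}\le C\sum_{r=1}^Kb^{1-r}h^{r-1}\le C.
$$

By (7a), $\mathrm{ave}_{ij}\mathbf d_{ij}\mathbf d_{ij}^T\le6\mathbf I$, so that $\|\mathrm{ave}_{ij}c_{ij}\mathbf d_{ij}\|^2\le6\,\mathrm{ave}_{ij}c_{ij}^2$. The first bound in (18) now shows that each replacement has mean square at most $C/n$.

By Taylor's theorem, (17) and (18), $Q(\mathbf 0,\ldots,\mathbf 0)$ differs from $\mathrm{ave}_{ij}G(\mu_i+f_j)$ by a remainder whose root mean square is at most $Cb^{-K}h^{K+1}$. This is at most $Cn^{-1/2}$ by the choice of $K$. Next, by (17) with $r=1$ and (3b),

$$
\big|\mathrm{ave}_{ij}G(\mu_i+f_j)-\mathrm{ave}\,G(\mu+f)\big|\le C\big(\mathrm{ave}_{s_{K+1}}|f|+\mathrm{ave}\,|f|\big)\le Cn^{-1/2}.
$$

Finally, $\mathrm{ave}\,\gamma_0(V)$ has mean $\mathrm{ave}\,G(\mu+f)$ and variance at most $C/N$. □

*Proof of Lemma 5* Put $M_i=\mathrm EU_i=g(\mu_i+f_i)$, and choose $\mathbf u^*\in\mathcal N$ within $n^{-1/2}$ of the vector $(g(\mu_i))$. Since $|g|\le\sigma$, this is a candidate in Step 4. Also $|M_i-u_i^*|\le n^{-1/2}+|f_i|$, so that

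$$
\|\mathbf M-\mathbf u^*\|^2\le C.\tag{19}
$$

Fix another candidate $\mathbf v$, and put $d^2=\sum_{j\in s_0}(v_j-u_j^*)^2$. Let $X_j$ be the argument of $\psi$ in (9) when $\mathbf u=\mathbf u^*$. Using $xy\le x^2+y^2/4$ and $\mathrm E\{U_j-(u_j^*+v_j)/2\}^2\le9\sigma^2$, we have

$$
\sum_{j\in s_0}\mathrm EX_j\le\frac{\|\mathbf M-\mathbf u^*\|^2-d^2/4}{36\sigma^2},\qquad\frac12\sum_{j\in s_0}\mathrm EX_j^2\le\frac{d^2/8}{36\sigma^2}.
$$

For all real $x$, $e^{\psi(x)}\le1+x+x^2/2$. Markov's inequality and independence thus give

$$
\Pr(\mathbf v\text{ beats }\mathbf u^*)\le\exp\left\{\frac{\|\mathbf M-\mathbf u^*\|^2-d^2/8}{36\sigma^2}\right\}.
$$

By a union bound, $R(\mathbf u^*)$ exceeds $8\|\mathbf M-\mathbf u^*\|^2+288\sigma^2(\log|\mathcal N|+x)$ with probability at most $e^{-x}$. Hence $\mathrm ER(\mathbf u^*)\le C(1+\sigma^2D)$.

As $\psi$ is odd, one of $\hat{\mathbf u}$ and $\mathbf u^*$ beats the other. Since $R(\hat{\mathbf u})\le R(\mathbf u^*)$, in either case $\sum_{j\in s_0}(\hat u_j-u_j^*)^2\le R(\mathbf u^*)$. With $\|\hat{\mathbf u}-\mathbf u^*\|_\infty\le4\sigma$, (7b) yields

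$$
\mathrm E\,\mathrm{ave}(\hat u-u^*)^2\le C(1+\sigma^2D)/n.\tag{20}
$$

Writing $\Delta(\mathbf v)=\mathrm{ave}_{s'}v-\mathrm{ave}\,v$, we have

$$
\hat S_1-\mathrm{ave}\,U=\Delta(\mathbf U-\mathbf M)+\Delta(\mathbf M-\mathbf u^*)+\Delta(\mathbf u^*-\hat{\mathbf u}).
$$

The first term has mean square at most $C/n$ by independence, and the second by (19). The fit $\hat{\mathbf u}$ does not depend on which $s'$ is drawn. So by (7c) and (20), the mean square of the third term is at most

$$
\frac C{J'}\left(\frac D{n^2}+\frac{\sigma^2D^2}{n^2}\right).
$$

The result follows from $1/J'\le1/J+2/D$, $D\le Cn$ and $D^2\le2(p\log n)^2+2n$. □

*Proof of Theorem 1* We begin with the upper bound. The total variation of $\gamma_1$ is bounded uniformly in $b$, and $\mathrm E\gamma_1(x+\varepsilon)$ has Lipschitz constant at most $A$ times this variation. After multiplying $\gamma$ by a constant, we can therefore apply Lemma 5 for large $n$, with

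$$
\sigma^2=\max\big(n^{-1},A\|\gamma_1\|_2^2\big).
$$

The transform $\tilde\gamma_1$ vanishes on $|\xi|\le1/b$, and its modulus is at most $|\tilde\gamma_{\rm c}|$. If $\beta>2/(1-\alpha)$, then (5) gives $\sigma^2=n^{-1}$ for large $n$. Otherwise it gives

$$
\|\gamma_1\|_2^2\le b^{2\beta+o(1)}\le(p/n)^\beta n^{2\delta/3+o(1)}.
$$

In either case the upper bound in (6) follows from Lemmas 4 and 5. Step 1 defines a $J$-design which does not involve $\gamma$.

For the lower bound, take any $J$-design and predictor, with maximum loss $\mathcal R$. Given the sample and the parameters, the unsampled $Y_i$ are independent of the data. Taking $\boldsymbol\theta=\mathbf 0$, $\mathbf f=\mathbf 0$ and normal errors gives

$$
\mathcal R\ge N^{-2}(N-n)\,\mathrm{VAR}\{\gamma(\varepsilon)\}\ge c/n.
$$

Now let $\beta<\infty$. Some sample $s$ has probability at least $1/J$, and the loss conditional on this sample is at most $J\mathcal R$ for all parameter values. Put

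$$
W=N^{-1}\Big(\hat T-\sum_{j\in s}Y_j\Big),\qquad\Psi=N^{-1}\sum_{i\notin s}\mathrm EY_i .
$$

By the same independence, $\mathrm E(W-\Psi)^2\le J\mathcal R$. Since $|\Psi|\le C$ over (3a)–(3c), this remains true when $W$ is truncated to $[-C,C]$. The truncated statistic then satisfies $|\mathrm EW-\Psi|\le(J\mathcal R)^{1/2}$.

Average this inequality over the prior of Lemma 2, once with $\phi$ and once with $\phi^*$. By (i), the two averages of $\mathrm EW$ differ negligibly. By (ii), therefore,

$$
n^{-\delta/2}(p/n)^{1+\beta/2}\le2(J\mathcal R)^{1/2}+\text{negligible}.
$$

Combining the two lower bounds on $\mathcal R$ completes the proof. □

*Proof of Theorem 2* Let $\gamma$ be nondecreasing with $|\gamma(v)|\le Ae^{A|v|}$, and put $g(x)=\mathrm E\gamma(x+\varepsilon)$. For $-A-\tau\le x<y\le A+\tau$, (3c) gives $\mathrm E\gamma^2(x+\varepsilon)\le C$ and

$$
0\le g(y)-g(x)=\int\Pr(v-y\le\varepsilon\le v-x)\,d\gamma(v)\le C(y-x)\int e^{-v^2/(2A)}d\gamma(v)\le C(y-x),
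$$

uniformly in $\gamma$. After dividing the $Y_i$ by a constant, Lemma 5 applies with $\gamma_1=\gamma$ and $\sigma=1$. This is the upper bound.

The lower bound $c/n$ follows as in Theorem 1, on taking $\gamma$ to be the identity. For the other term, again fix a sample $s$ of probability at least $1/J$, and put

$$
\pi=\frac{t^4}{h^2\log^2n}=(p/n)\,n^{o(1)}.
$$

For $i\notin s$ let $X_i$ be independent, taking each of the values $1$ and $-1$ with probability $\pi$, and being zero otherwise. Put $X_j=0$ for $j\in s$, and define

$$
\mu_j=5\sum_{i=1}^NX_iP_{ji}/P_{ii},\qquad j=1,\ldots,N.
$$

This vector lies in the column space of $\mathbf Z$.

By (C4), $\mu_j/5-X_j$ is a sum of independent centred terms, each bounded by $1/\log^2n$. Since $\sum_iP_{ji}^2=P_{jj}$, its variance is at most $2\pi h^2/t^4=2/\log^2n$. Bernstein's inequality shows that $|\mu_j-5X_j|\le1$ for all $j$, except with negligible probability. As $\pi N\to\infty$, with probability tending to one at least $\pi(N-n)/2$ of the $X_i$ equal one. Fix a realisation with both properties. The corresponding $\boldsymbol\theta$ lies in $\Theta$.

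Take $\mathbf f=\mathbf 0$, and errors uniform on $[-1,1]$. Then $V_j\le2$ for all $j\in s$, while $V_i\ge3$ whenever $X_i=1$. Compare $\gamma(v)=v$ with $\gamma(v)=v+F(v)$, where $F$ is a fixed, infinitely differentiable, nondecreasing function equal to zero for $v\le2$ and to one for $v\ge3$.

For every realisation of the errors, the two transformations give identical data and totals which differ by at least $\pi(N-n)/2$. Under one of them the loss conditional on $s$ is therefore at least $c\pi^2$. The unconditional loss is at least $c\pi^2/J$, as required. □
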